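\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}

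\title{The optimal exponent for robust non-adaptive testing\\ of low-dimensional functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A classifier $g:\R^n\to\{-1,1\}$ is a linear $k$-junta if it sees its input only through a projection onto $k$ dimensions. De, Mossel and Neeman gave a non-adaptive algorithm which, under the Gaussian measure, tells apart the following cases:
\begin{enumerate}
\item $f$ is within distance $c$ of a linear $k$-junta of surface area at most $s$;
\item $f$ is at distance at least $c+\eps$ from all such juntas.
\end{enumerate}
It makes $k^{\poly(s/\eps)}$ queries, and the smallest exponent stated in their paper is $O(s^2/\eps^2)$.

We show that the optimal exponent is $\Theta(s/\eps)$. For $s\ge1$ we give a non-adaptive tester making $F(s,\eps)\cdot k^{O(s/\eps)}$ queries, and we prove that $k^{\Omega(s/\eps)}$ non-adaptive queries are necessary when $\eps$ is small and $k\ge(s/\eps)^2$. The factor $F$ comes from a compactness argument. When $s$ exceeds a constant multiple of $1/\eps$, we also give an explicit tester making $2^{\poly(1/\eps)}k^{O((s/\eps)\log(1/\eps))}$ queries. Neither tester relaxes $k$ or $s$, and neither bound depends on $n$.
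\end{abstract}

\section{Introduction}

A function on $\{-1,1\}^n$ is a \emph{$k$-junta} if $k$ of its coordinates determine its value. Two extensions of junta testing have received much attention. \emph{Tolerant testing} asks for an estimate of the distance to the class. \emph{Linear juntas} replace the coordinates of the cube by arbitrary directions in $\R^n$. De, Mossel and Neeman~\cite{DMN21} proved that linear juntas of bounded surface area can be tested tolerantly. This paper determines how the non-adaptive query complexity of that problem grows with $k$.

\subsection{Tolerant Junta Testing}

Write $\dist(f,g)=\Pr[f(x)\ne g(x)]$. The following notion is due to Parnas, Ron and Rubinfeld~\cite{PRR06}.

\begin{definition}
Let $0\le c_\ell<c_u<1/2$. A \emph{$(c_u,c_\ell)$-tester} for a class has oracle access to a Boolean function $f$. With probability at least $2/3$, it accepts if $\dist(f,g)\le c_\ell$ for some $g$ in the class, and rejects if $\dist(f,g)\ge c_u$ for all $g$ in the class. It is \emph{non-adaptive} if it chooses all query points before seeing any answer. We always write $\eps=c_u-c_\ell$.
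\end{definition}

For juntas on the cube, $2^k\poly(k/\eps)$ queries suffice by~\cite{DMN19b}. For constant $\eps$, Iyer, Tal and Whitmeyer~\cite{ITW21} reduced this to $2^{\tilde O(\sqrt k)}$. Nadimpalli and Patel~\cite{NP24} obtained that bound non-adaptively and showed that it is tight for non-adaptive testers (see also~\cite{CDLNS24}). Adaptive testers can do better~\cite{CPS26}.

\subsection{Linear Junta Testing}

From now on the underlying measure is the standard Gaussian $\gamma_n$. A function on $\R^n$ is a \emph{linear $k$-junta} if it depends only on the projection of its input onto some $k$-dimensional subspace. Let $\cS_{k,s}$ be the class of Boolean linear $k$-juntas of Gaussian surface area at most $s$. Without tolerance, and with a slight relaxation of $s$, this class is testable with $\poly(ks/\eps)$ queries~\cite{DMN19a}.

The main theorem of~\cite{DMN21} is a non-adaptive $(c_u,c_\ell)$-tester for $\cS_{k,s}$ making $k^{\poly(s/\eps)}$ queries. The exponent stated in the body of that paper is $O(s^2/\eps^2)$. To our knowledge the exponent has not been improved since, and the theorem is used in its original form in recent work~\cite{Nad26}. The tester searches a net of the class, so its exponent is the degree needed to approximate sets of surface area $s$ by polynomials.

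\subsection{Our Results: The optimal exponent of $k$}

Our main result is that the square root of $s^2/\eps^2$ suffices. All constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute, and $k\ge2$ throughout.

\begin{theorem}\label{thm:main}
For every $s>0$ and $0\le c_\ell<c_u<1/2$, the class $\cS_{k,s}$ has a non-adaptive $(c_u,c_\ell)$-tester making at most
\[
F(s,\eps)\cdot k^{O(\lceil s/\eps\rceil)}
\]
queries, where $F(s,\eps)$ depends on neither $k$ nor $n$.
\end{theorem}

Our proof gives no explicit bound on $F$. The next theorem is explicit, and so remains useful when $s$ grows with $k$. It loses a factor $\log(1/\eps)$ in the exponent.

\begin{theorem}\label{thm:explicit}
There is an absolute constant $C$ such that, for $s\ge C/\eps$, the class $\cS_{k,s}$ has a non-adaptive $(c_u,c_\ell)$-tester making at most $2^{\poly(1/\eps)}\cdot k^{O((s/\eps)\log(1/\eps))}$ queries.
\end{theorem}

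Finally, the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $s\ge1$, $k\ge C$ and $C\eps\le c_\ell\le 1/2-2\eps$. For every integer $1\le r\le\min\{k,cs/\eps\}$, a non-adaptive $(c_\ell+\eps,c_\ell)$-tester for $\cS_{k,s}$ on $\R^{2k-1}$ needs at least $c(k/r)^{cr}$ queries. In particular, it needs $k^{\Omega(s/\eps)}$ queries if $k\ge(s/\eps)^2$.
\end{theorem}

For thresholds as in Theorem~\ref{thm:lower}, the non-adaptive query complexity is therefore $k^{\Theta(s/\eps)}$ for every $s\ge1$ and all sufficiently large $k$. If $\eps$ is a constant, it is $k^{\Theta(s)}$ for all large $s$ and all $k\ge s^2$. It was suggested in~\cite{DMN21} that the dependence on $s$ could be made polynomial. Theorem~\ref{thm:lower} excludes a non-adaptive bound of the form $\poly(s)\,k^{\poly(1/\eps)}$.

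Our results concern the number of queries and not the running time. They do not extend the results of~\cite{DMN21} on subclasses of $\cS_{k,s}$, and they leave open whether adaptivity lowers the exponent.

\subsection{Techniques}

The gradient-based dimension reduction of~\cite{DMN21} leaves $\exp(\poly(ks/\eps))$ candidate subspaces $E$. One set of queries has to serve all of them. Let $J_E$ be the operator that multiplies a Hermite monomial by its degree in the variables of $E^\perp$. By reweighting a common sample of size $k^{O(r)}$, we can in effect apply any degree-$r$ polynomial in $J_E$, for all $E$ at once. Averaging over $E^\perp$ is the projection onto $\ker J_E$. On functions of degree $d$, a Chebyshev polynomial of degree about $\sqrt d$ approximates this projection. This is where the square root comes from. It is a Gaussian counterpart of the local estimators of~\cite{NP24}.

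It remains to optimize over the juntas on $E$ without paying for a net of them. For Theorem~\ref{thm:main}, we write a smoothed version of $f$ as a function of boundedly many features, which are nearly Gaussian and can be evaluated with queries. We then show that the first $r$ moments of $J_E$ on these features determine the best correlation on $E$ up to $O(s/r)$. The proof is a coupling that turns the Chebyshev error into Gaussian noise at angle $1/r$. Such noise changes a set of surface area $s$ with probability $O(s/r)$. For Theorem~\ref{thm:explicit}, we instead solve a cut problem on a randomly embedded discrete torus. For Theorem~\ref{thm:lower}, we use two Gaussian fields whose frequencies in a hidden subspace have $r$ matching moments.

\paragraph{Related work:}
Decompositions of Gaussian polynomials into well-behaved pieces are due to Kane~\cite{Kan12} and to De and Servedio~\cite{DS14}. Limiting versions appear in~\cite{HMP24} and, with ultrafilters, in~\cite{Jon26}. Lemma~\ref{lem:structure} is a variant of these results; what we add is that the pieces can be evaluated with a bounded number of non-adaptive queries. Our passage from noise sensitivity to surface area follows~\cite{KNOW14,Nee14}. The torus argument is in the spirit of the subsampling theorems of~\cite{BHHS11}. Polynomial approximation of sets of bounded surface area is studied in~\cite{KOS08,PSW26}, and agnostic learning of linear juntas with queries in~\cite{DKKTZ24}.

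\section{Preliminaries}

All functions are Borel, and we assume $n\ge k$ without loss of generality. For functions, $\inr{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\gamma_n)$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the Gaussian distribution function. We write $T_r$ for the Chebyshev polynomial of degree $r$, and recall that $T_r(1+y)\ge1+r^2y$ for $y\ge0$.

For a subspace $E$, let $\Pi_E$ be the orthogonal projection, and let $\cA_Ef(x)=\E_{z\sim\gamma_n}f(\Pi_Ex+\Pi_{E^\perp}z)$. The \emph{$d$-th chaos} is the span of the Hermite monomials of degree $d$, and $\pi_d$ is the projection onto it. It is isometric to the space of symmetric $d$-tensors, on which $\cA_E$ acts as $\Pi_E^{\otimes d}$.

In coordinates adapted to $E$, let $N$ multiply a Hermite monomial by its total degree, and let $J_E$ multiply it by its degree in the variables of $E^\perp$. Then $\cA_E$ is the projection onto $\ker J_E$, and $P_t=e^{-tN}$ is the noise operator
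\[
P_tf(x)=\E_{z\sim\gamma_n}f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big).
\]
If $|f|\le1$, then $P_tf$ is $t^{-1/2}$-Lipschitz.

\subsection{Surface area and noise sensitivity}

For Boolean $g$ with $A=g^{-1}(1)$, the surface area is $\Gamma(g)=\liminf_{\delta\to0}\gamma_n(A_\delta\setminus A)/\delta$, where $A_\delta$ is the set of points within distance $\delta$ of $A$.

\begin{definition}
Let $\cS_E$ be the set of Boolean $g$ that depend only on $\Pi_Ex$ and have $\Gamma(g)\le s$. Put
\[
\rho_E(f)=\sup_{g\in\cS_E}\inr fg,\qquad \rho(f)=\sup_{\dim E=k}\rho_E(f).
\]
\end{definition}

A function of $\Pi_Ex$ has the same surface area in $E$ as in $\R^n$. Also, $\rho_E(f)=\rho_E(\cA_Ef)$ and $|\rho_E(f)-\rho_E(f')|\le\|f-f'\|_1$.

For $0<\theta<\pi/2$, let $\NS_\theta(u)=\frac12\E|u(x)-u(x')|$, where $x,x'$ are $\cos\theta$-correlated standard Gaussians. If $\cos\theta=e^{-t}$, then $\theta\le\sqrt{2t}$. Put $c_0=\sqrt{2/\pi}$.

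\begin{fact}\label{fact:ledoux}
(a) \cite{Led94} Every Boolean $g$ satisfies $\NS_\theta(g)\le c_0\theta\,\Gamma(g)$.
(b) \cite{BL96} If $0<\gamma_n(A)<1$ and $e^{-t}=\cos\theta$, then $\Phi^{-1}(P_t1_A)$ is $\cot\theta$-Lipschitz.
\end{fact}

By (a), if $\Gamma(g)\le s$ then
\begin{equation}\label{eq:tail}
\|g-P_tg\|_1\le3s\sqrt t\qquad\text{and}\qquad\|\pi_{>d}\,g\|^2\le 2\inr{g}{g-P_{1/d}\,g}\le 6s/\sqrt d.
\end{equation}
We need a converse to (a) that loses nothing in the surface area. It is a small refinement of Neeman's theorem~\cite{Nee14}, proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $g:\R^k\to\{-1,1\}$, $\delta>0$ and $Z=\delta/(s\tan\theta)$. If
\[
\NS_\theta(g)<c_0s\tan\theta\,(1-e^{-Z^2/2}),
\]
then some Boolean $g'$ on $\R^k$ has $\Gamma(g')\le s$ and $\dist(g,g')\le\delta+2\NS_\theta(g)$.

In particular, for all $s,\delta>0$ there is a $\theta$, independent of $k$, such that every Boolean $g$ with $\NS_\theta(g)\le c_0s(\theta+\theta^3/4)$ is within distance $\delta$ of a Boolean function of surface area at most $s$.
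\end{lemma}

\subsection{Central limit theorems on a chaos}

For $0<i<d$, the $i$-th \emph{flattening} of an element of the $d$-th chaos is its tensor, viewed as an $n^i\times n^{d-i}$ matrix.

\begin{theorem}[\cite{NP05,PT05}]\label{thm:clt}
For a sequence of unit vectors in the $d$-th chaos, $d\ge1$, the following are equivalent: their laws tend to $\gamma_1$; their fourth moments tend to $3$; the operator norms of all their flattenings tend to $0$. Moreover, if finitely many sequences, each in a fixed chaos, have Gaussian limits and convergent covariances, then their joint law has a Gaussian limit.
\end{theorem}

The third condition is usually stated for the contractions $XX^T$ of the flattenings $X$. The two forms agree because $\|X\|_{\rm op}^2\le\|XX^T\|_F\le\|X\|_{\rm op}\|X\|_F$.

\section{Projection on a low-dimensional space and simultaneous averaging}\label{sec:proj}

Fix $0<\eta\le1/10$. Choose $t$ so that $e^{-t}$ and $\sqrt{1-e^{-2t}}$ are rational and
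\[
L:=t^{-1/2}\in[3(1+s)/\eta,\ 6(1+s)/\eta].
\]
Put $h=P_tf$. Then $h$ is $L$-Lipschitz, and $|\rho(h)-\rho(f)|\le\eta$ by~\eqref{eq:tail}. The first lemma is the implicit projection of~\cite{DMN19a,DMN21}. We prove it in a form that keeps the juntas Boolean.

\begin{lemma}\label{lem:proj}
There are $m\le\poly(kL)$, a fixed family $\cE_0$ of $k$-dimensional subspaces of $\R^m$ with $\log|\cE_0|\le\poly(kL)$, and a linear isometry $U:\R^m\to\R^n$ determined by $f$ and the tester's coins, such that the following hold with probability at least $0.98$. Write $\cE=\{UE_0:E_0\in\cE_0\}$.
\begin{enumerate}
\item $|\max_{E\in\cE}\rho_E(h)-\rho(f)|\le4\eta$.
\item For any $\tau\in(0,1)$ and a fresh $x\sim\gamma_n$, $\poly(kL/\tau)$ non-adaptive queries give $U^Tx$ to within $\tau$, with probability at least $1-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_0=\lceil(200kL^2/\eta^2)^2\rceil$, $m=m_0+k$ and $\sigma=\eta/\sqrt{8k}$. If $n\le100m$, replace $m$ by $n$ and let $U$ be the identity; only the choice of $\cE_0$ below is then needed.

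Otherwise sample $a_1,\dots,a_m\sim\gamma_n$ and an $n\times m$ matrix $W$ with independent centered Gaussian entries of variance $1/n$. Let $B$ have columns $\nabla h(a_i)+\sigma W_i$, and let $U=B(B^TB)^{-1/2}$. By the standard bounds on Gaussian matrices~\cite{DS01}, with probability $0.99$ we have $\|W\|_{\rm op}\le2$, and the projection of $W$ orthogonal to the $m$ gradients has least singular value at least $1/2$. The singular values of $B$ then lie in $[\sigma/2,\sqrt mL+2]$.

The empirical mean of $\nabla h\nabla h^T$ over $a_1,\dots,a_{m_0}$ has expected Frobenius error at most $L^2/\sqrt{m_0}$. So with probability $0.99$ its error is at most $\eta^2/2k$. Let $V_0$ be the span of the first $m_0$ columns of $B$. A unit vector $v\perp V_0$ has $|v\cdot\nabla h(a_i)|\le2\sigma$ for $i\le m_0$, and hence $\E(v\cdot\nabla h)^2\le\eta^2/k$. For $g\in\cS_E$ with $\dim E=k$, the Poincar\'e inequality in the at most $k$ directions of $(V_0+E)\cap V_0^\perp$ gives
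\[
|\inr{h}{g-\cA_{V_0}g}|\le\|\cA_{V_0+E}h-\cA_{V_0}h\|\le\eta.
\]
Some orthogonal map fixes $V_0$ pointwise and takes $E$ into the range of $U$. Applying it to $g$ preserves $\Gamma(g)$ and $\cA_{V_0}g$, so it changes $\inr hg$ by at most $2\eta$.

Orthogonal maps $O,O'$ satisfy $\|h\circ O-h\circ O'\|\le L\|O-O'\|_F$. So Item~1 holds if $\cE_0$ consists of the images of $\R^k$ under an $(\eta/L)$-net of the orthogonal group of $\R^m$.

For Item~2, let $f_a(z)=f(e^{-t}a+\sqrt{1-e^{-2t}}z)$. Then
\[
\nabla h(a)\cdot x=(e^{2t}-1)^{-1/2}(\pi_1f_a)(x),\qquad \|\pi_1f_a-e^u(P_uf_a-\E f_a)\|\le e^{-u}\quad(u>0).
\]
By sampling $P_uf_a(x)$ and $\E f_a$, we get $B^Tx$ with root mean square error $\tau'$ from $\poly(mL/\tau')$ queries. Averaging outer products of such estimates at fresh points estimates $B^TB$. The bounds on the singular values show that $U^Tx=(B^TB)^{-1/2}B^Tx$ is recovered with a polynomial loss of accuracy. No query point depends on an answer.
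\end{proof}

We condition on this event from now on. The tester does not know the subspaces in $\cE$, and refers to them by their indices in $\cE_0$. The next lemma lets one sample serve all of them.

\begin{lemma}\label{lem:reweight}
Let $K_E=\sum_ic_ie^{-a_iN-b_iJ_E}$ be a finite sum with $a_i\ge t$ and $0\le b_i\le t/k$. Let $\Lambda=\sum_i|c_i|\ge1$, $\delta\in(0,1)$ and $\phi:\R^n\to[-1,1]$. Given $x\sim\gamma_n$, one set of $\poly(kL\Lambda/\delta)$ non-adaptive queries to $f$ and $\phi$ yields, for each $E\in\cE$, an estimate of $K_E\phi(x)$ with expected absolute error at most $\delta$. The expectation includes $x$.
\end{lemma}

\begin{proof}
Pick $i$ with probability $|c_i|/\Lambda$, and write $a=a_i$, $b=b_i$. Sample $y$ from the kernel of $P_{a+b}$ at $x$. Let $w$ be the ratio of the $k$-dimensional kernel of $P_a$ to that of $P_{a+b}$, evaluated at $(\Pi_Ex,\Pi_Ey)$. Weighting by $w$ changes the noise time on $E$ to $a$. Hence $\Lambda\,\sgn(c_i)\,w\,\phi(y)$ has conditional mean $K_E\phi(x)$. Maximizing the ratio of the two Gaussian densities over $y$ gives
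\[
w\le\Big(\frac{1-e^{-2(a+b)}}{1-e^{-2a}}\Big)^{k/2}\exp\Big(\frac{|\Pi_Ex|^2}{2}\tanh\frac b2\Big)\le\exp\Big(\frac{bk}{2a}+\frac{b|\Pi_Ex|^2}4\Big).
\]
Thus $\E w^2\le e(1-b)^{-k/2}\le5$.

As a function of $(U^Tx,U^Ty)$, $\log w$ is a known constant plus a known quadratic form of norm $O(1/t)$. Compute $w$ from the estimates of Lemma~\ref{lem:proj}, truncate it at a level $R$, and call the result $\hat w$. Except with probability $4\tau$, both estimates are accurate and $|U^Tx|,|U^Ty|\le\sqrt{m/\tau}$. Since $u\mapsto\min(e^u,R)$ is $R$-Lipschitz,
\[
\E|\hat w-w|\le5/R+O(R\sqrt{m\tau}/t).
\]
The average of $S$ samples has expected error at most $\Lambda(\sqrt{5/S}+\E|\hat w-w|)$. Take $S$, $R$ and then $1/\tau$ polynomially large.
\end{proof}

\section{Roadmap for proving Theorem~\ref{thm:main} and Theorem~\ref{thm:explicit}}

In the two cases of the testing problem, $\rho(f)\ge1-2c_\ell$ and $\rho(f)\le1-2c_\ell-2\eps$ respectively. We take $\eta$ to be a sufficiently small constant multiple of $\eps$. By Lemma~\ref{lem:proj}, it suffices to estimate all the numbers $\rho_E(h)$, $E\in\cE$, to within $O(\eta)$ with probability $0.9$. An estimator whose queries do not depend on $E$ need only succeed with probability $0.9$ for each $E$, since we can take medians over $O(\log|\cE|)\le\poly(kL)$ repetitions.

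For small $k$, the net argument of~\cite{DMN21} is enough.

\begin{lemma}\label{lem:small}
All the numbers $\rho_E(h)$, $E\in\cE$, can be estimated to within $O(\eta)$, with probability $0.9$, using $L^{O(k)}$ non-adaptive queries.
\end{lemma}

\begin{proof}
By~\eqref{eq:tail}, every $g\in\cS_{\R^k}$ is $\eta$-close in $L^2$ to a polynomial of degree $\poly(L)$. So this class has an $O(\eta)$-net of size $\exp(L^{O(k)})$. Identify each $E\in\cE$ with $\R^k$. For $g$ in the net, $\inr hg=\inr f{P_tg}$. By Hoeffding's inequality, $L^{O(k)}$ random points estimate all these numbers to within $\eta$. As $P_tg$ is $L$-Lipschitz, the approximate coordinates from Lemma~\ref{lem:proj} suffice to evaluate it.
\end{proof}

Sections~\ref{sec:main} and~\ref{sec:explicit} treat large $k$. They are independent of each other.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section $s$, $\eta$ and $t$ are fixed, and $r=\lceil s/\eta\rceil$.

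\subsection{Models and the testing algorithm}

A \emph{model} is a list of positive integers $d_1,\dots,d_p$ together with a function $\psi:\R^p\to[-1,1]$ obtained by clipping a rational polynomial to $[-1,1]$. Let $\xi=(\xi_1,\dots,\xi_p)$ be functions on a Gaussian space. The \emph{defect} of $\xi$ for the model is the largest of the following numbers:
\begin{itemize}
\item $\|P_1\xi_i-e^{-d_i}\xi_i\|^2$, for $i\le p$;
\item the absolute differences between the joint moments of $\xi$ and those of $\gamma_p$, up to order $6$.
\end{itemize}
For a subspace $E$, let $b=t/(r\dim E)$ and $\tilde J_E=(I-e^{-bJ_E})/b$. The \emph{signature} of $(\xi,E)$ is the array
\[
\inr{\xi_i}{P_1\tilde J_E^{\,j}\,\xi_{i'}},\qquad i,i'\le p,\quad 0\le j\le r.
\]

\begin{lemma}\label{lem:compare}
For every model there is an $\omega>0$ with the following property. Let $\xi$ and $\xi'$ be defined on Gaussian spaces of any dimensions, and have defect at most $2\omega$. Let $E,E'$ be subspaces of these spaces, of dimension at least $1/\omega$. If the signatures of $(\xi,E)$ and $(\xi',E')$ agree entrywise to within $2\omega$, then
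\[
|\rho_E(\psi(\xi))-\rho_{E'}(\psi(\xi'))|\le3s/r.
\]
\end{lemma}

Fix such an $\omega$ for each model. To find suitable features $\xi$, the tester samples independent \emph{anchors} $z_1,z_2,\ldots\sim\gamma_n$. A \emph{rule} consists of finitely many rational linear combinations of $x$ and the anchors, together with a rational-valued function of the values of $f$ at those points. Given $f$ and the anchors, a rule defines a bounded function of $x$ that can be evaluated non-adaptively. A \emph{candidate} is a model together with $p$ rules. The set of candidates is countable and does not depend on $n$.

\begin{lemma}\label{lem:regular}
There is a finite list of candidates such that the following holds for all $n$ and all $f:\R^n\to\{-1,1\}$. With probability at least $0.99$ over the anchors, the rules of some listed candidate define functions $\xi$ with defect at most $\omega$ and $\|P_tf-\psi(\xi)\|\le\eta$.
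\end{lemma}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\underline{\textsf{Inputs}}\quad Oracle access to $f$, and the parameters $k,s,\eta$.

\smallskip
\underline{\textsf{Algorithm}}
\begin{enumerate}
\item Sample the anchors. For each candidate listed in Lemma~\ref{lem:regular}, estimate its defect to within $\omega/2$ and $\|h-\psi(\xi)\|$ to within $\eta/2$.
\item For each listed candidate and each $E\in\cE$, estimate the signature of $(\xi,E)$ to within $\omega$.
\item Select a candidate whose two estimates in Step~1 are at most $3\omega/2$ and $3\eta/2$.
\item For each $E\in\cE$, choose any pair $(\xi',E')$ with defect at most $2\omega$, with $\dim E'=k$, and with signature within $\omega$ of the estimate. Report $\rho_{E'}(\psi(\xi'))$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \textsf{Match-signatures}}\label{fig:alg}
\end{figure}

\begin{proofof}{Theorem~\ref{thm:main}}
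The list depends only on $s$ and $\eta$. If $k<1/\omega$ for some listed candidate, use Lemma~\ref{lem:small}, whose cost is then bounded in terms of $s$ and $\eta$. Otherwise run the algorithm in Figure~\ref{fig:alg}.

Step~1 reduces to estimating expectations of bounded functions of boundedly many queries. Its cost depends only on $s$ and $\eta$. For Step~2, the binomial expansion puts $P_1\tilde J_E^{\,j}$ in the form of Lemma~\ref{lem:reweight}, with $\Lambda\le(2rk/t)^r$. Apply that lemma to a rescaling of $\xi_{i'}$, multiply by $\xi_i(x)$, average over $x$, and take medians. This uses $F(s,\eps)k^{O(r)}$ queries. Steps~3 and~4 make no queries, so the algorithm is non-adaptive. (If the estimates are rounded to a grid, Step~4 is a table lookup.)

With probability at least $0.9$, all estimates are accurate and Step~3 finds a candidate. That candidate has defect at most $2\omega$ and $\|h-\psi(\xi)\|\le2\eta$. A pair as in Step~4 exists, since $(\xi,E)$ is one. By Lemma~\ref{lem:compare}, the reported value is within $3s/r+2\eta\le5\eta$ of $\rho_E(h)$.
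\end{proofof}

\subsection{The limit space}

We prove both lemmas by taking limits of counterexamples. Fix a non-principal ultrafilter on the indices $M=1,2,\dots$. Limits are taken along it, and ``most $M$'' means a set of indices that belongs to it. Theorem~\ref{thm:clt} applies to these limits, because any countably many of them are ordinary limits along a common subsequence.

Given dimensions $n_M$, let $\cL$ be the Hilbert space of norm-bounded sequences $a=(a_M)$ with $a_M\in L^2(\gamma_{n_M})$, modulo null sequences. Its inner product is $\lim\inr{a_M}{a'_M}$. Uniformly bounded operators act termwise. Let $\cH_d=\pi_d\cL$, and call the elements of $\cH_{\le d}=\bigoplus_{i\le d}\cH_i$ \emph{polynomial}. We multiply them using polynomial representatives. By hypercontractivity, these representatives are bounded in every $L^q$, $q<\infty$, and multiplication is continuous on $\cH_{\le d}\times\cH_{\le d'}$. Call $a$ \emph{tame} if $a=\sum_d\pi_da$.

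For $d\ge1$, let $\cP_d\subseteq\cH_d$ be the closed subspace of elements whose flattenings tend to zero in operator norm. A \emph{frame} is a finite orthonormal family, each member of which lies in some $\cP_d$. By Theorem~\ref{thm:clt}, any finitely many elements of $\bigcup_d\cP_d$ have a jointly Gaussian limit law.

For $a,b\in\cL$ define, termwise,
\[
\partial_ba(x)=\E_{z}\big[b(z)\,a\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\big].
\]
Then $\|\partial_ba\|\le\|a\|\|b\|$ and $\partial_1=P_t$. Suppose $a$, $b$ and $b'$ lie in the chaoses of degrees $d$, $i$ and $d-i$. By the addition and product formulas for Hermite polynomials, the map $b\mapsto\partial_ba$ and the bilinear form $(b,b')\mapsto\inr a{bb'}$ are both given by the $i$-th flattening of $a$, up to positive factors depending only on $d,i,t$.

\begin{lemma}\label{lem:structure}
Let $\cC\subseteq\cL$ be a closed subspace containing the constants. Suppose it is closed under products of its polynomial elements, and under $\partial_b$ for every polynomial $b\in\cL$. Then each tame element of $\cC$ is a limit of polynomials in frames contained in $\cC$.
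\end{lemma}

\begin{proof}
The projection $\pi_d$ is a norm limit of polynomials in $P_t$, so it preserves $\cC$. Let $\mathcal R_d$ be the closed span of the products of elements of $\bigcup_i(\cC\cap\cP_i)$ having total degree at most $d$, including the empty product. We show by induction that $\mathcal R_d=\cC\cap\cH_{\le d}$. The case $d=0$ is clear.

Let $a\in\cC\cap\cH_{\le d}$ be orthogonal to $\mathcal R_d$. By induction, $a\in\cH_d$, and $\inr a{bb'}=0$ for all $b\in\cC\cap\cH_i$ and $b'\in\cC\cap\cH_{d-i}$ with $0<i<d$. Suppose the norm of the $i$-th flattening of $a$ has a positive limit. Its top singular vectors define unit vectors $b\in\cH_i$ and $b'\in\cH_{d-i}$ with $\inr a{bb'}>0$. They are multiples of $\partial_{b'}a$ and $\partial_ba$, so they lie in $\cC$. This is a contradiction. Hence $a\in\cC\cap\cP_d\subseteq\mathcal R_d$, and $a=0$.

Finally, Gram--Schmidt within each $\cC\cap\cP_i$ turns any finite set of factors into a frame.
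\end{proof}

\subsection{Evaluating a frame with queries}

\begin{proofof}{Lemma~\ref{lem:regular}}
Enumerate the candidates. If the lemma is false, then for each $M$ the first $M$ candidates fail for some function $f_M$. Let $\cC$ be the set of $a\in\cL$ such that, for every $\delta>0$, some finite set $\mathcal F$ of rules satisfies
\[
\lim_M\ \E_{\text{anchors}}\ \min_{R\in\mathcal F}\|a_M-R\|\le\delta.
\]
Here the rules are applied to $f_M$. This is a closed subspace containing the constants and $f=(f_M)$. We check the other hypotheses of Lemma~\ref{lem:structure}.

\emph{Products.} Let $a,a'\in\cC$ be polynomial. Clip both to $[-K,K]$, for an integer $K$, and multiply. This operation is Lipschitz and takes pairs of rules to rules, so the result lies in $\cC$. It tends to $aa'$ as $K\to\infty$.

\emph{The maps $\partial_b$.} A polynomial $b$ is the limit of its clipped versions, so we may assume $|b_M|\le1$. Let $\mathcal F$ approximate $a\in\cC$ to within $\delta$, and let $z'_1,\dots,z'_S$ be anchors that $\mathcal F$ does not use. The function
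\[
x\mapsto\frac1S\sum_{j=1}^Sb_M(z'_j)\,a_M\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z'_j\big)
\]
has expected distance at most $\|a_M\|/\sqrt S$ from $\partial_{b_M}a_M$. Rounding each $b_M(z'_j)$ to a multiple of $1/S$ costs at most $\|a_M\|/S$ in expectation. Now replace $a_M$ by the best rule in $\mathcal F$. That rule is independent of the $z'_j$, so this costs at most $\delta$ in the limit. The resulting function is given by one of a fixed finite set of rules. Hence $\partial_ba\in\cC$.

The element $h=\partial_1f$ is tame and lies in $\cC$. By Lemma~\ref{lem:structure}, there are a model and a frame $\xi$ in $\cC$, with the degrees of the model, such that $\|h-\psi(\xi)\|<\eta/2$. (Clipping does not increase the error, as $|h_M|\le1$.) The defect of $\xi_M$ tends to $0$.

Each $\xi_i$ can also be approximated by rules in $L^6$. Indeed, $\xi_i$ is close in $L^6$ to its clipping at a large level $K$, and functions bounded by $K$ satisfy $\|u-u'\|_6^6\le(2K)^4\|u-u'\|^2$. So for each $\delta>0$ there is a finite set of $p$-tuples of rules such that, for most $M$, with probability at least $0.99$ one of them is $\delta$-close to $\xi_M$ in $L^6$.

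If $\delta$ is small, such a tuple $R$ has defect at most $\omega$. It also has $\|\psi(R)-\psi(\xi_M)\|\le\eta/2$, because $\psi$ is bounded and continuous and the laws of $\xi_M$ are tight. For large $M$, these finitely many candidates are all among the first $M$. This contradicts the choice of $f_M$.
\end{proofof}

\subsection{The signature determines the correlation}

We use the elementary fact that $X^*X\preceq Y^*Y$ implies $X=RY$ for a contraction $R$.

\begin{proofof}{Lemma~\ref{lem:compare}}
Suppose the lemma fails for $\omega=1/M$, for every $M$. Then there are $(\xi_M,E_M)$ and $(\xi'_M,E'_M)$ satisfying its hypotheses with
\begin{equation}\label{eq:contra}
\rho_{E_M}(\psi(\xi_M))>\rho_{E'_M}(\psi(\xi'_M))+3s/r.
\end{equation}
We use primes for objects attached to the second sequence.

Since $e^{-d_i}$ is an isolated eigenvalue of $P_1$, the difference $\xi_{M,i}-\pi_{d_i}\xi_{M,i}$ tends to zero in $L^2$. It is bounded in $L^6$, so it also tends to zero in $L^4$. By Theorem~\ref{thm:clt}, $\xi$ is a frame in $\cL$, and likewise $\xi'$ is a frame in $\cL'$.

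Let $\cA$ and $J$ act on each $\cH_d$ termwise, by $\cA_{E_M}$ and $J_{E_M}$. The projection $\cA$ preserves $\cP_d$, as it multiplies flattenings by projections. The space $\cA\cP_d$ is infinite-dimensional. Indeed, $\dim E_M\to\infty$, so we can take normalized sums of the $d$-th Hermite polynomial over disjoint growing blocks of coordinates of $E_M$. The same holds for $\cA'\cP'_d$.

\medskip\noindent\emph{Step 1: comparing the projections of the frames.}
Fix $d\ge1$. Let $X$ be the isometry from a Euclidean space into $\cP_d$ whose columns are the members of $\xi$ of degree $d$. Define $X'$ similarly, and put $A=X^*\cA X$ and $A'=X'^*\cA'X'$.

The operators $P_1\tilde J_{E_M}^{\,j}$ are uniformly bounded, and on $\cH_d$ they act as $e^{-d}J^j$. So the signatures give $X^*J^jX=X'^*J'^jX'$ for $j\le r$. Let $T=T_r(1+2/d)\ge1+2r^2/d$, and let
\[
q(y)=\frac{T-T_r(1+2(1-y)/d)}{T-1}.
\]
Then $q(0)=0$, and $1\le q\le1+d/r^2$ on $[1,d]$. The spectra of $J$ and $J'$ on degree $d$ lie in $\{0,\dots,d\}$. With $\delta_d=e^{d/r^2}-1$, we get
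\[
I-A'\preceq X'^*q(J')X'=X^*q(J)X\preceq(1+\delta_d)(I-A).
\]
Equivalently,
\begin{equation}\label{eq:AA}
A\preceq A'+\delta_d(I-A).
\end{equation}

\noindent\emph{Step 2: a frame for the best junta.}
Choose $g_M\in\cS_{E_M}$ with $\inr{\psi(\xi_M)}{g_M}\ge\rho_{E_M}(\psi(\xi_M))-1/M$. By~\eqref{eq:tail}, $g$ is tame. Let $\tau\in(0,1)$, to be fixed at the end. Apply Lemma~\ref{lem:structure} to the whole limit space of the $E_M$. It gives a frame $\zeta$ in $\bigcup_d\cA\cP_d$ and a nonzero polynomial $H$ with $\|g-H(\zeta)\|\le\tau$. The function $G=\sgn H$ is continuous almost everywhere, and $\|g-G(\zeta)\|\le2\tau$.

Let $x,x'$ be $\cos\theta$-correlated. By Theorem~\ref{thm:clt}, $(\zeta_M(x),\zeta_M(x'))$ tends in law to a pair $(Y,Y^\theta)$ of standard Gaussian vectors. Its coordinate pairs are independent, and those of degree $d$ have correlation $\cos^d\theta$. By Fact~\ref{fact:ledoux}, for every $\theta$,
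\begin{equation}\label{eq:NSlimit}
\Pr[G(Y)\ne G(Y^\theta)]=\lim\NS_\theta(G(\zeta_M))\le c_0s\theta+2\tau.
\end{equation}
The equality holds for every frame with the same degrees as $\zeta$.

\medskip\noindent\emph{Step 3: the coupling.}
Let $(Y,\Xi)$ be the Gaussian limit of $(\zeta,\xi)$. Coordinates of different degrees are independent, so we work with one degree $d$ at a time, and write $\delta=\delta_d$. Let $Z$ be the isometry whose columns are the members of $\zeta$ of degree $d$. The cross-covariance of $Y$ and $\Xi$ is $C=Z^*X$. Since $ZZ^*\preceq\cA$, we have $C^TC\preceq A$. So~\eqref{eq:AA} gives $C^TC\preceq A'+\delta(I-C^TC)$, and there are contractions $R_1,R_2$ with
\[
C=R_1(A')^{1/2}+\sqrt\delta\,R_2(I-C^TC)^{1/2}.
\]
Realize $\Xi$ as $C^TY+(I-C^TC)^{1/2}W$, where $Y,W,W'$ are independent standard Gaussian vectors. Set
\[
V=-R_2W+(I-R_2R_2^T)^{1/2}W',\qquad \tilde Y=\frac{Y+\sqrt\delta\,V}{\sqrt{1+\delta}}.
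\]
The cross-covariance of $\tilde Y$ and $\Xi$ is $\tilde C=R_1(A')^{1/2}/\sqrt{1+\delta}$, so $\tilde C^T\tilde C\preceq A'$.

The vector $V$ is standard and independent of $Y$. Thus $Y$ and $\tilde Y$ are $e^{-d/2r^2}$-correlated. Over all degrees together, $(Y,\tilde Y)$ therefore has the law of $(Y,Y^{\theta_0})$, where $\cos\theta_0=e^{-1/2r^2}$. As $\theta_0\le1/r$, \eqref{eq:NSlimit} gives
\begin{equation}\label{eq:couple}
\Pr[G(Y)\ne G(\tilde Y)]\le s/r+2\tau.
\end{equation}

\noindent\emph{Step 4: a junta on $E'$.}
Since $\tilde C^T\tilde C\preceq A'=(\cA'X')^*(\cA'X')$, we have $\tilde C=S\cA'X'$ for a contraction $S$ defined on the range of $\cA'X'$. Let $Q$ be an isometry from the domain of $Z$ into the orthogonal complement of that range in $\cA'\cP'_d$. Then
\[
Z'=S^*+Q(I-SS^*)^{1/2}
\]
is an isometry into $\cA'\cP'_d$, and $Z'^*X'=\tilde C$. Its columns, over all $d$, form a frame $\zeta'$ whose representatives depend only on $E'_M$. The limit law of $(\zeta',\xi')$ is that of $(\tilde Y,\Xi)$. By~\eqref{eq:couple},
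\[
\lim\inr{\psi(\xi'_M)}{G(\zeta'_M)}=\E[\psi(\Xi)G(\tilde Y)]\ge\lim\rho_{E_M}(\psi(\xi_M))-2s/r-6\tau.
\]

Take the angle $\theta$ that the last part of Lemma~\ref{lem:round} provides for distance $s/10r$. Then take $\tau$ with $2\tau<c_0s\theta^3/4$ and $6\tau<s/2r$. Apply~\eqref{eq:NSlimit} to $\zeta'$, and Lemma~\ref{lem:round} inside $E'_M$. For most $M$, the function $G(\zeta'_M)$ is within distance $s/10r$ of $\cS_{E'_M}$. Hence
\[
\lim\rho_{E'_M}(\psi(\xi'_M))\ge\lim\rho_{E_M}(\psi(\xi_M))-2.7\,s/r,
\]
which contradicts~\eqref{eq:contra}.
\end{proofof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

Here $s\ge1/\eta$, so $L\le12s^2$. The theorem follows from two lemmas.

\begin{lemma}\label{lem:operator}
There are operators $K_E$ of the form in Lemma~\ref{lem:reweight}, with $\Lambda\le(kL)^{O(L\log(1/\eta))}$, such that $\|K_Ef-\cA_Eh\|\le2\eta$ for all $E$.
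\end{lemma}

\begin{lemma}\label{lem:torus}
There are unit vectors $(v_y)_{y\in Y}$ in a Euclidean space, with $|Y|\le s^{O(\eta^{-8})}$, and a set $\cG\subseteq\{-1,1\}^Y$ such that the following holds. Let $G$ be a standard Gaussian matrix with $k$ rows. For every $\phi:\R^k\to[-1,1]$, the quantity
\[
\Val=\max_{g\in\cG}\frac1{|Y|}\sum_{y\in Y}g(y)\phi(Gv_y)
\]
satisfies $\E|\Val-\rho_{\R^k}(\phi)|=O(\eta)$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:explicit}}
If $k\le\sqrt s$, Lemma~\ref{lem:small} uses $2^{O(s)}$ queries. Otherwise $L\le k^{O(1)}$. Sample a Gaussian matrix $G$ with $n$ rows. Use Lemmas~\ref{lem:reweight} and~\ref{lem:operator} to estimate each $\cA_Eh(Gv_y)$ with expected error $3\eta$, and substitute these estimates in the formula for $\Val$.

For each $E$, the matrix $\Pi_EG$ is a standard Gaussian matrix into $E$. Also, $\Val$ changes by at most the average error of the estimates. So the result has expected distance $O(\eta)$ from $\rho_E(h)$, and we finish by taking medians. The number of queries is $|Y|\cdot k^{O(L\log(1/\eta))}$. Finally $\log|Y|=O(\eta^{-8}\log s)=O(\eta^{-16}+s)$.
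\end{proofof}

\begin{proofof}{Lemma~\ref{lem:operator}}
Let $\ell=\lceil\ln(1/\eta)\rceil$, $d=\lceil\ell/t\rceil$ and $D=36d$. Let $r\ge\ell$ be an integer of order $\sqrt{D\ell}=O(L\ell)$ that bounds the degree in Lemma~\ref{lem:poly}. Put $b=t/(krD)$ and $\lambda_j=(1-e^{-bj})/(bD)$. Then $\lambda_j\le j/D$ for all $j$, and $\lambda_j\ge j/2D$ for $j\le D$.

Let $p$ be the polynomial of Lemma~\ref{lem:poly} for these nodes. Since $|p|\le1$ on $[0,1]$, its coefficients have total size $2^{O(r)}$, and $|p(\lambda)|\le(4\lambda)^r$ for $\lambda\ge1$. Let $\chi(i)=\Pr[\mathrm{Bin}(2r,e^{-3i/D})\ge r]$, and define
\[
K_E=P_t\,\chi(N)\,p\Big(\frac{I-e^{-bJ_E}}{bD}\Big).
\]
Expanding gives the required form, with $\Lambda\le O(kr/t)^r$.

On a Hermite monomial with $N=i$ and $J_E=j\le i$, the operator $K_E-\cA_EP_t$ is multiplication by $e^{-ti}(\chi(i)p(\lambda_j)-1_{j=0})$. We always have $|\chi(i)p(\lambda_j)|\le1$. This is clear for $i\le D$, and for $i>D$ the left side is at most $(4e^{-3i/D})^r(4i/D)^r\le1$. So for $i>d$ the multiplier has size at most $2e^{-td}\le2\eta$.

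Now let $i\le d$. If $j\ge1$, then $|p(\lambda_j)|\le\eta$. If $j=0$, then $p(\lambda_0)=1$ and $1-\chi(i)\le4^r(3d/D)^r=3^{-r}\le\eta$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:torus}}
Let $q=\lceil2\pi s/\eta^2\rceil$, $\theta=2\pi/q$, $\beta=c_0s\theta=\Theta(\eta^2)$ and $W=\lceil\eta^{-8}\rceil$. Let $Y=[W]\times\mathbb Z_q^W$, a disjoint union of $W$ tori, and put
\[
v_y=e_{y_0}\otimes\bigotimes_{i=1}^W(\cos y_i\theta,\ \sin y_i\theta),\qquad x_y=Gv_y.
\]
A random edge is $(y,y')$ with $y'=y+\sigma e_i$, where $y\in Y$, $\sigma=\pm1$ and $i\in[W]$ are uniform. Then $x_{y'}=x_y\cos\theta+z_i\sin\theta$, and given $y$ and $\sigma$ the vectors $x_y,z_1,\dots,z_W$ are independent standard Gaussians. Let $\cut(g)=\Pr[g(y)\ne g(y')]$ and $\cG=\{g:\cut(g)\le(1+\eta)\beta\}$. Write $\rho=\rho_{\R^k}(\phi)$.

\emph{Restriction.} For $g^*\in\cS_{\R^k}$, let $g(y)=g^*(x_y)$. The mean of $\cut(g)$ is at most $\beta$, and the mean of the objective is $\inr\phi{g^*}$. Different tori are independent, so both variances are at most $1/W$. By Chebyshev's inequality, $g\in\cG$ except with probability $O(\eta^2)$. Hence $\E(\rho-\Val)_+=O(\eta)$. It remains to show that $\E\Val\le\rho+O(\eta)$.

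\emph{Lifting.} Let $\mathbf g$ be the first maximizer in a fixed ordering of $\cG$, and let $u(x)=\E[\mathbf g(y)\mid x_y=x]$. Then $\inr\phi u=\E\Val$. The variables $\E[\mathbf g(y)\mid x_y,z_i]-u(x_y)$, $i\in[W]$, are projections of $\mathbf g(y)$ onto mutually orthogonal subspaces. So their second moments sum to at most $1$. Averaging over $i$ and using Jensen's inequality,
\[
\E\,\big|\E[\mathbf g(y)\mid x_y,x_{y'}]-u(x_y)\big|\le W^{-1/2}.
\]
The same holds with $y$ and $y'$ exchanged. Therefore $\NS_\theta(u)\le\E\,\cut(\mathbf g)+W^{-1/2}\le(1+O(\eta))\beta$. After multiplying $u$ by $1-O(\eta)$, we have $\NS_\theta(u)\le(1-5\eta)\beta$ and $\inr\phi u\ge\E\Val-O(\eta)$.

\emph{Rounding.} The point $(\inr\phi u,\NS_\theta(u))\in\R^2$ is the average of the corresponding points for $\sgn(u-a)$, with $a$ uniform in $[-1,1]$. So it lies in a triangle spanned by three of them. Increase its first coordinate until it reaches a side of the triangle. This gives Boolean $g_0,g_1$ and $\lambda\in[0,1]$ with
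\[
(1-\lambda)\inr\phi{g_0}+\lambda\inr\phi{g_1}\ge\inr\phi u,\qquad(1-\lambda)\NS_\theta(g_0)+\lambda\NS_\theta(g_1)=\NS_\theta(u).
\]
Consider the following functions of the first coordinate, where $x'$ is $\cos\theta$-correlated with $x$:
\[
w_1=\E[\phi(g_1-g_0)\mid x_1],\qquad w_2=\E[1_{g_1(x)\ne g_1(x')}-1_{g_0(x)\ne g_0(x')}\mid x_1].
\]
Given three non-atomic probability measures on the line, some union $S$ of at most three intervals has measure $\lambda$ under each~\cite{SW85}. Apply this to the normalizations of $\gamma_1$, $(3+w_1)\gamma_1$ and $(3+w_2)\gamma_1$. Then $\int_Sw_j\,d\gamma_1=\lambda\int w_j\,d\gamma_1$ for $j=1,2$.

Let $g=g_1$ where $x_1\in S$, and $g=g_0$ elsewhere. Then $\inr\phi g\ge\inr\phi u$. Since $S$ has surface area at most $3$ and $s\ge1/\eta$,
\[
\NS_\theta(g)\le\NS_\theta(u)+3c_0\theta\le(1-2\eta)\beta.
\]
Lemma~\ref{lem:round} applies with $\delta=\eta$, because then $Z\ge1/2\eta$ and $e^{-Z^2/2}\le\eta$. So $g$ is within distance $O(\eta)$ of $\cS_{\R^k}$.
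\end{proofof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Two Gaussian fields}

Let $m=k-1$, let $B$ be a large absolute constant, and let $D=B\coth^2(1/2r)\le5Br^2$.

\begin{lemma}\label{lem:moments}
There are finitely supported probability measures $\mu$ on $\{0\}\cup[B,D]$ and $\nu$ on $[B,D]$ whose first $r$ moments agree, with $\mu(\{0\})\ge1/2$.
\end{lemma}

\begin{proof}
Rescale $T_r$ to $[B,D]$, and let $z_0,\dots,z_r$ be its extremal points. Lagrange interpolation gives $p(0)=\sum_ic_ip(z_i)$ for all $p$ of degree at most $r$, where the $c_i$ alternate in sign. Taking $p$ to be the rescaled $T_r$ shows that $\sum|c_i|=T_r(\frac{D+B}{D-B})=\cosh1<2$. The measures $\delta_0+\sum c_i^-\delta_{z_i}$ and $\sum c_i^+\delta_{z_i}$ have equal moments of orders $0,\dots,r$, and mass less than $2$. Normalize them.
\end{proof}

Let $E$ be a uniformly random $m$-dimensional subspace of $\R^{2m}$, and let $\Sigma_z=((2D-z)\Pi_E+z\Pi_{E^\perp})/m$. For a finitely supported measure $\lambda$ on $[0,D]$, let $\phi_\lambda$ be the smooth centered Gaussian field on $\R^{2m}$ whose covariance, given $E$, is
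\[
\E[\phi_\lambda(y)\phi_\lambda(y+w)]=K_\lambda(w)=\int\exp(-w^T\Sigma_zw/2)\,d\lambda(z).
\]

\begin{lemma}\label{lem:kernel}
Fix $w\in\R^{2m}$ and $\delta\in(0,1]$. With probability $1-O(e^{-\Omega(\delta^2m)})$ over $E$, we have $|K_\mu(w)-K_\nu(w)|\le2\delta^r$.
\end{lemma}

\begin{proof}
Let $u=|\Pi_Ew|^2/2m$ and $v=|\Pi_{E^\perp}w|^2/2m$. For $w\neq0$, $v/u$ is a ratio of independent $\chi^2_m$ variables. So $|u-v|\le\delta u$ with the stated probability. Now $K_\lambda(w)=e^{-2Du}\int e^{z(u-v)}d\lambda(z)$. The Taylor terms of degree less than $r$ agree for $\mu$ and $\nu$. Each remainder is at most $e^{-2Du}e^{Du}(\delta Du)^r/r!\le\delta^r$.
\end{proof}

\begin{lemma}\label{lem:nojunta}
For every $\tau>0$ there are $B$ and $k_0$ such that the following holds for $k\ge k_0$, $r\le k$ and every $E$. If $\lambda$ is supported on $[B,D]$ and has mass at most $1$, then with probability at least $0.99$, $\|\cA_F\phi_\lambda\|\le\tau$ for all $k$-dimensional $F\subseteq\R^{2m}$.
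\end{lemma}

\begin{proof}
We may assume that $\lambda$ has mass $1$. Write $\phi=\phi_\lambda$. Sample $z\sim\lambda$ and a centered Gaussian vector $\omega$ of covariance $\Sigma_z$, and let $e_\omega(y)=e^{i\omega\cdot y}$. The covariance operator of $\phi$ on $L^2(\gamma_{2m})$ is $\E[e_\omega\otimes\overline{e_\omega}]$. The Hermite expansion of $e_\omega$ gives
\begin{equation}\label{eq:wave}
\inr{\pi_je_\omega}{\pi_je_{\omega'}}=e^{-(|\omega|^2+|\omega'|^2)/2}(\omega\cdot\omega')^j/j!.
\end{equation}
Since $\Sigma_z\succeq(B/m)I$ and $\dim F^\perp=m-1$,
\begin{align*}
\E\|\cA_F\phi\|^2&=\E e^{-|\Pi_{F^\perp}\omega|^2}\le(1+2B/m)^{-(m-1)/2},\\
\E\|\pi_{\le7}\phi\|^2&\le2^7\,\E e^{-|\omega|^2/2}\le2^7(1+B/m)^{-m}.
\end{align*}
Choose $B$ so that both are at most $(\tau/100)^2$ for large $m$. Then $\|\pi_{\le7}\phi\|\le\tau/4$ with probability $0.998$.

By~\eqref{eq:wave}, $|\inr{\pi_{>7}e_\omega}{\pi_{>7}e_{\omega'}}|\le|\cos\angle(\omega,\omega')|^8$. This cosine is at most the larger of the absolute cosines within $E$ and within $E^\perp$. For independent $\omega,\omega'$, each of those has sixteenth moment $O(m^{-8})$. So the covariance operator of $\pi_{>7}\phi$ has Hilbert--Schmidt norm, and hence operator norm, $O(m^{-4})$. By Gaussian concentration, for each $F$,
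\[
\Pr\big[\|\cA_F\pi_{>7}\phi\|>\tau/4\big]\le\exp(-\Omega(\tau^2m^4)).
\]

Take a union bound over an $m^{-3}$-net of the projections $\Pi_F$ in operator norm. The net has size $\exp(O(m^2\log m))$. If $\|\Pi_F-\Pi_{F'}\|_{\rm op}\le m^{-3}$, then $\cA_F-\cA_{F'}$ has norm at most $\min(1,jm^{-3})$ on the $j$-th chaos. Thus $\|(\cA_F-\cA_{F'})\phi\|^2\le m^{-3}\|\nabla\phi\|^2$. The right side has mean $2D/m^3=O(B/m)$, so it is at most $\tau^2/4$ with probability tending to $1$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proofof}{Theorem~\ref{thm:lower}}
Put $a=10^{-3}$, $\kappa=201a^3$ and $\alpha=\eps/\kappa$. Take $B$ from Lemma~\ref{lem:nojunta} with $\tau=a^2$. Let $\sigma=2\Phi-1$, so that $|\sigma(u)-c_0u|\le|u|^3$. Let $\beta=1-2c_\ell-4\eps$. If $C$ is large, then $0\le\beta<1-\alpha$. Choose $b$ with $(1-\alpha)\sigma(b)=\beta$, and a half-line $S$ with $\gamma_1(S)=\alpha$.

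Write points of $\R^{2k-1}$ as $x=(x_0,y)$ with $y\in\R^{2m}$. Partition the space into small congruent cubes, and let $Z(x)$ be an independent standard Gaussian attached to the cube of $x$. Define
\[
f(x)=\begin{cases}\sgn(a\phi(y)+Z(x))&\text{if }x_0\in S,\\ \sgn(b+Z(x))&\text{otherwise,}\end{cases}
\]
where $\phi=\phi_\mu$ in the yes case and $\phi=\phi_\nu$ in the no case.

Let $\bar f$ be the mean of $f$ over $Z$. For Boolean $g$, the variance of $\inr{f-\bar f}g$ is at most the largest measure of a cube. By~\eqref{eq:tail}, $\cS_{k,s}$ is totally bounded in $L^2(\gamma_{2k-1})$. So if the cubes are small enough, $|\rho(f)-\rho(\bar f)|\le\eps/2$ with probability $0.99$. Given a tester, we also take the cubes so small that its distinct query points lie in distinct cubes with probability $0.99$. In both cases, $\|\phi\|_3^3\le200$ with probability $0.99$.

\medskip\noindent\emph{The no case.} Let $g$ be a Boolean linear $k$-junta. All the slices $g(x_0,\cdot)$ depend on one $k$-dimensional subspace $F$ of $\R^{2m}$. By Lemma~\ref{lem:nojunta},
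\[
\inr{\bar f}g\le\beta+\alpha\|\cA_F\sigma(a\phi)\|_1\le\beta+\alpha(a\tau+200a^3)=\beta+\eps.
\]
So $\rho(f)<\beta+2\eps=1-2c_u$ with probability at least $0.97$.

\medskip\noindent\emph{The yes case.} Write $\phi=\sqrt{\mu(\{0\})}\,\phi_0+\phi_1$, where $\phi_0$ and $\phi_1$ are independent given $E$. Here $\phi_0=\phi_{\delta_0}$ depends only on $\Pi_Ey$, and $\phi_1$ corresponds to the restriction of $\mu$ to $[B,D]$. The set $\{|\phi_0|\le1/200\}$ has expected measure at most $1/200$, so $\|\phi_0\|_1\ge1/400$ with probability $0.99$. By Lemma~\ref{lem:nojunta}, $|\inr{\phi_1}{\sgn\phi_0}|\le\tau$ with probability $0.99$. Then
\[
\inr{\sigma(a\phi)}{\sgn\phi_0}\ge\frac{c_0a}{400\sqrt2}-\kappa\ge5\kappa.
\]
Let $g(x)=\sgn\phi_0(y)$ if $x_0\in S$, and $g(x)=1$ otherwise. This is a linear $k$-junta with $\inr{\bar f}g\ge\beta+5\eps$.

Standard Gaussians with correlation $e^{-u}$ have different signs with probability at most $\sqrt{2u}/\pi$. So for $\cos\theta$-correlated $y,y'$,
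\[
\E\,\NS_\theta(\sgn\phi_0)\le\frac1\pi\,\E\sqrt{2D|\Pi_E(y-y')|^2/m}\le\frac{\theta\sqrt{2D}}\pi.
\]
Take the angle $\theta$ that Lemma~\ref{lem:round} provides for distance $\eps/8$. We have $\alpha\sqrt D=O(\eps r)\le s/200$ if $c$ is small. Thus, with probability $0.99$,
\[
\NS_\theta(g)\le\frac\theta\pi\big(1+100\alpha\sqrt{2D}\big)\le\frac{2s\theta}\pi\le c_0s\theta.
\]
By Lemma~\ref{lem:round} inside $\R\times E$, we get $\rho(\bar f)\ge\beta+4.75\eps$. So $\rho(f)>\beta+4\eps=1-2c_\ell$ with probability at least $0.95$.

\medskip\noindent\emph{Indistinguishability.} The acceptance probabilities of a tester in the two cases must differ by at least $0.27$. Fix $Q$ query points in distinct cubes. The answers at points with $x_0\notin S$ are independent of the others and have the same law in both cases. Given $E$, the other answers are the signs of a centered Gaussian vector with covariance $I+a^2(K_\lambda(y_i-y_j))_{i,j}$, where $\lambda$ is $\mu$ or $\nu$.

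Centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$ are at total variation distance $O(\|\Sigma-\Sigma'\|_F)$~\cite{DMR18}. Apply Lemma~\ref{lem:kernel} to all pairs of points with $\delta=(r/k)^{1/4}$, noting that $\delta^2k\ge r\ln(k/r)$. The laws of the answers are at distance
\[
O\big(Q^2e^{-\Omega(\delta^2k)}+Q\delta^r\big)=O\big(Q^2(r/k)^{\Omega(r)}\big).
\]
This must be at least $1/4$, so $Q\ge c(k/r)^{cr}$. For the last assertion, take $r=\lfloor cs/\eps\rfloor$, which is at least $1$ if $C$ is large.
\end{proofof}

\appendix
\section{From noise sensitivity to surface area}\label{app:round}

\begin{proofof}{Lemma~\ref{lem:round}}
Let $A=g^{-1}(1)$. We may assume $0<\gamma_k(A)<1$. Put $e^{-t}=\cos\theta$, $v=\Phi^{-1}(P_t1_A)$ and $V(z)=\Pr[v\le z]$. Let $g_z$ be the Boolean function that equals $1$ exactly on $\{v>z\}$.

By Fact~\ref{fact:ledoux}(b), $v\ge z-u\cot\theta$ within distance $u$ of $\{v>z\}$. So $\Gamma(g_z)\le V'(z)\cot\theta$ wherever $V$ is differentiable. Also, $\dist(g,g_0)\le2\|1_A-P_t1_A\|_1=2\NS_\theta(g)$, and $\dist(g_0,g_z)=|V(z)-V(0)|$.

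If no $g_z$ satisfies the conclusion, then $V'(z)>s\tan\theta$ for almost every $z$ with $|V(z)-V(0)|\le\delta$. As $V$ is monotone, it follows that $|V(z)-V(0)|\ge s|z|\tan\theta$ for $|z|\le Z$. Hence
\[
\NS_\theta(g)\ge\E\,\Phi(-|v|)=\int_0^\infty\Phi'(z)\Pr[|v|\le z]\,dz\ge2s\tan\theta\int_0^Zz\Phi'(z)\,dz=c_0s\tan\theta\,(1-e^{-Z^2/2}),
\]
contrary to the hypothesis.

For the last part, apply this with $\delta/2$ and a sufficiently small $\theta$. We have $\tan\theta\ge\theta+\theta^3/3$, and $e^{-Z^2/2}=o(\theta^2)$ as $\theta\to0$.
\end{proofof}

\section{A polynomial that isolates zero}

This is the polynomial behind the small-error search algorithm of~\cite{BCWZ99}, with slightly more general nodes.

\begin{lemma}\label{lem:poly}
Let $1\le\ell\le D$ be integers, and let $\lambda_j\in[j/2D,1]$ for $1\le j\le D$. There is a polynomial $p$ of degree $O(\sqrt{D\ell})$ with $p(0)=1$, with $|p|\le1$ on $[0,1]$, and with $|p(\lambda_j)|\le e^{-\ell}$ for all $j$.
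\end{lemma}

\begin{proof}
For $j\le\ell$, let $a_j=\lceil\lambda_j^{-1/2}\rceil$ and $c_j=(1-\cos(\pi/2a_j))/\lambda_j\le2$. Let $\lambda_*=\ell/2D$ and $a=\lceil\sqrt{2/\lambda_*}\rceil$, so that $T_a(1+\lambda_*)\ge3$. Take
\[
p(\lambda)=\Big(\frac{T_a(1+\lambda_*-\lambda)}{T_a(1+\lambda_*)}\Big)^{\ell}\ \prod_{j\le\ell}T_{a_j}(1-c_j\lambda).
\]
Every factor equals $1$ at $0$ and is bounded by $1$ on $[0,1]$. The $j$-th factor of the product vanishes at $\lambda_j$. The leading factor has size at most $3^{-\ell}$ on $[\lambda_*,1]$, which contains the remaining nodes. The degree is $a\ell+\sum_{j\le\ell}a_j=O(\sqrt{D\ell})$.
\end{proof}

\end{document}
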